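# ON THE MINIMAX DYNAMIC REGRET OF MIRROR DESCENT WITH MULTIPLE GRADIENT QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Multiple Mirror Descent attains dynamic regret proportional to the squared path length of the minimizers. It needs about $\kappa\log 2L_r$ gradient queries per round, where $\kappa$ is the condition number of the costs and $L_r$ is the smoothness of the regularizer. We determine what any learner can achieve in this model with $M$ queries per round. For $M\le\sqrt\kappa$, the minimax coefficient of the squared path length is, up to absolute constants, the smoothness of the costs times

$$\min\Big\{\frac{L_r\kappa}{M^2},\ \frac{L_r^{2/3}\kappa^{4/3}}{M^{8/3}},\ \frac{\kappa^2}{M^{10/3}}\Big\}.$$

We also determine the coefficient of the path length, and show that $\Theta(\sqrt\kappa\log 2L_r)$ queries are necessary and sufficient to match full information. The upper bounds hold in every norm. The lower bounds hold against all randomized learners, and the three polynomial rates already occur in the spectral norm, up to logarithmic factors.

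## 1 INTRODUCTION

Online optimization models decisions that must be made while the objective keeps changing, as in target tracking and resource allocation. In round $t$, a learner commits to a point $x_t$ of a convex set $\mathcal X$ and then pays $f_t(x_t)$. Its *dynamic regret* is

$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),$$

where $x_t^*$ minimizes $f_t$. The difficulty of an instance is measured by the *path length* and the *squared path length*,

$$C_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|,\qquad S_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|^2,$$

where $x_0^*$ denotes a given starting point.

Suppose the costs are $L$-smooth and have interior minimizers. A learner with full information can play $x_{t-1}^*$ and incur regret at most $LS_T/2$. For strongly convex costs in Euclidean space, Zhang et al. (2017) match this order with $O(\kappa)$ gradient steps per round.

The work [OMMD] carries this approach to general norms through Online Multiple Mirror Descent. It shows that $M\approx\kappa\log 2L_r$ mirror steps per round give regret $O(S_T)$. It also gives an $O(C_T)$ bound, whose step size condition requires $\kappa<2$. Its motivating question is how much multiple queries help in non-Euclidean geometry. Answering it requires guarantees for small $M$ and lower bounds that depend on $M$.

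In this work, we provide both. Let $R$ be the diameter of $\mathcal X$. In the worst case over norms and regularizers, the minimax regret is of order

$$L\min\{k\,RC_T,\ ks\,S_T\},$$

with the following coefficients.

| Queries per round | $k$ | $ks$ |
|---|---|---|
| $M\le\sqrt{\kappa/L_r}$ | $L_r$ | $L_r\kappa/M^2$ |
| $\sqrt{\kappa/L_r}\le M\le\min\{\kappa/L_r,\sqrt\kappa\}$ | $L_r^{1/3}\kappa^{2/3}/M^{4/3}$ | $L_r^{2/3}\kappa^{4/3}/M^{8/3}$ |
| $\kappa/L_r\le M\le\sqrt\kappa$ | $\kappa/M^{5/3}$ | $\kappa^2/M^{10/3}$ |
| $M\ge\sqrt\kappa$ | $1+\min\{L_r,\sqrt\kappa\}^{1/3}e^{-\Theta(M/\sqrt\kappa)}$ | $k^2$ |

The first three rows are tight up to absolute constants. The last is tight up to the constant in the exponent. The two middle regimes disappear in the Euclidean case $L_r=1$.

## 2 TRACKED MIRROR DESCENT

This section fixes the model and describes our algorithm, Tracked Mirror Descent (TMD).

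### 2.1 PRELIMINARIES

For a differentiable function $g$, write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

*Definition 1*: A *geometry* with constant $L_r$ consists of a norm on $\mathbb R^d$, a compact convex set $\mathcal X$ with nonempty interior, and a convex differentiable regularizer $r:\mathbb R^d\to\mathbb R$, such that

$$D_r(x,y)\ge\tfrac12\|x-y\|^2\ \text{ on }\mathcal X,\qquad D_r(x,y)\le\tfrac{L_r}2\|x-y\|^2\ \text{ on }\mathbb R^d.$$

*Definition 2*: A continuously differentiable cost $f$ is *admissible* if its gradient vanishes at its minimizer and

$$\lambda D_r(x,y)\le D_f(x,y)\le\tfrac L2\|x-y\|^2,\quad\forall x,y\in\mathcal X.\tag{1}$$

These are the assumptions of Corollary 4 in [OMMD], with the smoothness of $r$ read on the whole space. Let $\kappa=L/\lambda$. Since equation 1 forces $r$ to be $\kappa$-smooth on $\mathcal X$, we assume $1\le L_r\le\kappa$.

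The costs are fixed before play begins. After submitting $x_t$, the learner may query the value and gradient of $f_t$ at $M$ adaptively chosen points of $\mathcal X$. It receives no other feedback, and it may randomize. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 ONLINE CONVEX OPTIMIZATION WITH TMD

TMD keeps two sequences. The decisions $x_t$ follow ordinary mirror descent and use one query per round. A tracker $z_t$ spends the remaining queries on locating the minimizer. The decisions are periodically reset to the tracker.

For $M\ge2$, set

$$N=\min\{M-1,\lfloor\sqrt\kappa\rfloor\},\quad J=\Big\lfloor\frac{M-1}N\Big\rfloor,\quad a_i=\frac i{6L},\quad A_i=\sum_{j\le i}a_j,\quad\beta=\frac{N^2}{13\kappa}.$$

A *pass* on a cost $f$ from a point $z$ starts at $\zeta_0=p_0=y_0=z$. For $i=1,\dots,N$, it computes

$$
\begin{aligned}
q_i&=(A_{i-1}y_{i-1}+a_ip_{i-1})/A_i,\\
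(\zeta_i,p_i)&\in\operatorname*{argmin}_{\zeta,p\in\mathcal X}\big\{a_i\langle\nabla f(q_i),p\rangle+\|p-\zeta\|^2+D_r(\zeta,\zeta_{i-1})\big\},\\
y_i&=(A_{i-1}y_{i-1}+a_ip_i)/A_i.
\end{aligned}\tag{2}
$$

It returns $\zeta_N$ with probability $1-\beta$, and $q_i$ with probability $\beta a_i/A_N$. Imposing $p=\zeta$ in equation 2 would give the accelerated scheme of Auslender & Teboulle (2006).

---

**Algorithm 1** Tracked Mirror Descent

**Input:** $x_1=z_1=x_0^*$; period $s\ge1$.

1. Draw $\phi$ uniformly from $\{0,\dots,\lceil s\rceil-1\}$.
2. **For** $t=1,\dots,T$:
   - Submit $x_t$ and compute $x_t^+=\operatorname{argmin}_{x\in\mathcal X}\{\langle\nabla f_t(x_t),x\rangle+2LD_r(x,x_t)\}$.
   - Obtain $z_{t+1}$ from $z_t$ by $J$ successive passes on $f_t$. If $M=1$, set $z_{t+1}=x_t^+$ instead.
   - Set $x_{t+1}=z_{t+1}$ if $t\equiv\phi\pmod{\lceil s\rceil}$, and $x_{t+1}=x_t^+$ otherwise.

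---

## 3 THEORETICAL RESULTS

The analysis starts from the fact that a pass tolerates an outdated comparator.

**Lemma 1** *Let $f$ be admissible with minimizer $u$. For every $v\in\mathcal X$, a pass from $z$ satisfies*

$$D_r(v,\zeta_N)+\lambda\sum_{i=1}^Na_iD_r(u,q_i)\le D_r(v,z)+N\|u-v\|^2.$$

The proof is in App. A.

*Remark 1.* The usual accelerated analysis charges $A_N(f(v)-f(u))$ for comparing with $v$, which can be of order $N^2\|u-v\|^2$. Lemma 1 saves a factor $N$. This saving produces the third row of the table.

To state the regret bounds, define

$$m=\min\{M,\sqrt\kappa\},\qquad\tau=\kappa/m^2,\qquad\nu=\min\{L_r,\kappa/m\}.$$

For a constant $c>0$, let

$$\nu_c=\max\{1,\nu e^{-c(M/m-1)}\},\qquad s=\max\{\tau,(\nu_c\tau^2)^{1/3}\},\qquad k=\nu_c\tau^2/s^2.\tag{3}$$

We always have $1\le k\le\min\{s,\nu\}$. For $M\le\sqrt\kappa$, these quantities do not depend on $c$.

**Theorem 2** *Take $c=1/1000$ in equation 3. In every geometry, and for all admissible costs, TMD with period $s$ satisfies*

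$$\mathbb E\,\mathrm{Reg}_T^d\lesssim Lk\min\{RC_T,\ sS_T\}.$$

Theorem 2 is proved in App. B. TMD needs no knowledge of $T$, $C_T$ or $S_T$.

**Theorem 3** *Take $c=64$ in equation 3. For all $L,\lambda,R>0$, $1\le L_r\le\kappa$ and $M\ge1$, there is a geometry with constant $L_r$ and diameter $R$ with the following property. For every randomized learner, every integer $K\ge1$ and every $T\ge8sK$, some sequence of admissible costs has*

$$C_T\le KR,\qquad S_T\le KR^2/s,\qquad\mathbb E\,\mathrm{Reg}_T^d\gtrsim Lk\,KR^2.$$

Theorem 3 is proved in App. C.

*Remark 2.* Informally, the exponents arise as follows. A drift of $\delta$ per round sustains an unresolved divergence of about $\nu\tau^2\delta^2$. Behind it, the adversary can grow $k$ coordinates for $s$ rounds, each to size $s\delta$, provided $ks^2\lesssim\nu\tau^2$. It then charges $Ls^2\delta^2$ for one coordinate per round. Balancing the lengths of the two phases gives $k=s=(\nu\tau^2)^{1/3}$.

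The norm in Theorem 3 is built for the proof. The next result shows that the same rates occur in a standard norm.

**Theorem 4** *Consider $n\times n'$ matrices with the spectral norm. Let $\mathcal X$ be a ball and $r=\frac12\|\cdot\|_F^2$, so that $L_r=n$. Assume $n\le\kappa/2$, and let $\kappa'=c_0\kappa/\log\kappa$ for a small absolute constant $c_0$. If $M\le\sqrt{\kappa'}$ and $n'$ is large enough, the conclusion of Theorem 3 holds with $k$ and $s$ computed from $\kappa'$ in place of $\kappa$.*

The proof is in App. D. The substitution changes each of $k$ and $s$ by a factor $O(\log\kappa)$.

**Corollary 5** *Let $M\le\sqrt\kappa$, and let the budgets $C,S$ satisfy $R^2\le\min\{RC,sS\}\le TR^2/(8s)$. In the worst case over geometries, the minimax regret subject to $C_T\le C$ and $S_T\le S$ is $\Theta(Lk\min\{RC,sS\})$.*

This follows from Theorems 2 and 3 with $K=\lfloor\min\{RC,sS\}/R^2\rfloor$.

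**Corollary 6** *Regret $O(LS_T)$ is attainable in every geometry with constant $L_r$ if and only if $M=\Omega(\sqrt\kappa\log 2L_r)$.*

Indeed, $M\ge\sqrt\kappa(1+1000\log L_r)$ gives $k=s=1$ in Theorem 2. Conversely, by Theorem 3, regret $O(LS_T)$ forces $ks=O(1)$. Since $ks\ge\max\{\tau,\nu_c^{2/3}\}$ and $\nu\ge\sqrt{L_r}$, we get $m=\Omega(\sqrt\kappa)$ and $M/m=\Omega(\log 2L_r)$.

*Remark 3.* Thus the factor $\log L_r$ in the query count of [OMMD] cannot be removed by any algorithm. The remaining bound of [OMMD], in terms of squared gradients, also holds for TMD. In fact, equation 1 gives $f_t(x_t)-f_t(x_t^*)\le\|\nabla f_t(x_t)\|_*^2/(2\lambda)$ for every learner.

## 4 RELATED WORKS

### 4.1 DYNAMIC REGRET IN EUCLIDEAN SPACE

Path length bounds for gradient descent are due to Mokhtari et al. (2016) for strongly convex costs, and to Yang et al. (2016) for smooth costs with vanishing gradients. Zhang et al. (2017) introduced $S_T$ and multiple queries. Their lower bound does not depend on the number of queries. Zhao et al. (2018) and Chang & Shahrampour (2020) study $S_T$ bounds with few queries. Madden et al. (2020) give tight tracking error bounds in Hilbert space when past costs may be queried, and leave Banach spaces open.

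### 4.2 DYNAMIC REGRET IN GENERAL NORMS

The closest work is [OMMD], whose model we adopt. Eshraghi & Liang (2022) bound the regret of single-step mirror descent under relative smoothness, using the path length together with other variation measures. We know of no published lower bound on dynamic regret in terms of $L_r$ and $M$.

### 4.3 ORIGINS OF THE TECHNIQUES

Offline acceleration under equation 1 is known; see, e.g., Cohen et al. (2020). The sufficiency half of Corollary 6 is therefore expected. Periodic restarts appear in Besbes et al. (2015), and our one-step inequality uses the self-bounding argument of Srebro et al. (2010).

Our lower bounds use the chain of Nesterov (2004), the dead zones of Woodworth & Srebro (2016), and the local smoothing of Guzmán & Nemirovski (2015). The norm in App. C is inspired by the tree space of James (1974). The new elements are Lemma 1, the two-sequence algorithm, and the use of expendable chains to conceal slowly growing coordinates.

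## 5 CONCLUSION

We have determined how dynamic regret depends on the query budget, the condition number, and the smoothness of the regularizer. The lower bounds are high-dimensional, and particular geometries may admit better rates. The constant in the exponent for $M>\sqrt\kappa$ remains undetermined.

## A PROOF OF LEMMA 1

Normalize $f(u)=0$ and write $g_i=\nabla f(q_i)$. We have $A_i=i(i+1)/(12L)$, so $La_i^2/A_i\le1/3$. Also, $y_i-q_i=a_i(p_i-p_{i-1})/A_i$. The upper and then the lower bound in equation 1 give

$$
\begin{aligned}
A_if(y_i)&\le A_i\big(f(q_i)+\langle g_i,y_i-q_i\rangle\big)+\tfrac16\|p_i-p_{i-1}\|^2\\
&\le A_{i-1}f(y_{i-1})-\lambda a_iD_r(u,q_i)+a_i\langle g_i,p_i-u\rangle+\tfrac16\|p_i-p_{i-1}\|^2.
\end{aligned}
$$

The function $a_i\langle g_i,p\rangle+\|p-\zeta\|^2$ is jointly convex. Hence the three-point inequality for equation 2, at $(\zeta,p)=(v,u)$, gives

$$a_i\langle g_i,p_i-u\rangle\le D_r(v,\zeta_{i-1})-D_r(v,\zeta_i)-D_r(\zeta_i,\zeta_{i-1})+\|u-v\|^2-\|p_i-\zeta_i\|^2.$$

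By the triangle inequality and the strong convexity of $r$,

$$\tfrac16\|p_i-p_{i-1}\|^2\le\tfrac12\|p_i-\zeta_i\|^2+D_r(\zeta_i,\zeta_{i-1})+\tfrac12\|p_{i-1}-\zeta_{i-1}\|^2.$$

Let $E_i=A_if(y_i)+D_r(v,\zeta_i)+\frac12\|p_i-\zeta_i\|^2$. Adding the three displays yields

$$E_i+\lambda a_iD_r(u,q_i)\le E_{i-1}+\|u-v\|^2.$$

Sum over $i$, and use $E_0=D_r(v,z)$ and $E_N\ge D_r(v,\zeta_N)$. □

## B PROOF OF THEOREM 2

### B.1 KEY LEMMAS

Write $\delta_t=\|x_t^*-x_{t-1}^*\|$ and $\ell_t=f_t(x_t)-f_t(x_t^*)$.

**Lemma 7** *For every $v\in\mathcal X$,*

$$\frac{\ell_t+\lambda D_r(x_t^*,x_t)}{4L}\le D_r(v,x_t)-D_r(v,x_t^+)+\tfrac12\|x_t^*-v\|^2.$$

*Proof.* Every admissible $f$ satisfies

$$\|\nabla f(x)-\nabla f(y)\|_*^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle\quad\text{on }\mathcal X.$$

For $f\in C^2$, this is the Cauchy–Schwarz inequality for the form $\int_0^1\nabla^2f(y+\theta(x-y))\,d\theta$, which lies between $0$ and $L\|\cdot\|^2$. The general case follows by mollification in the interior of $\mathcal X$ and continuity at its boundary. Thus $g=\nabla f_t(x_t)$ satisfies $\|g\|_*^2\le L\langle g,x_t-x_t^*\rangle$.

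Let $\eta=1/(2L)$. The three-point inequality and Young's inequality give

$$\eta\langle g,x_t-v\rangle\le D_r(v,x_t)-D_r(v,x_t^+)+\tfrac{\eta^2}2\|g\|_*^2,$$

$$\eta\langle g,v-x_t^*\rangle\le\tfrac{\eta^2}2\|g\|_*^2+\tfrac12\|x_t^*-v\|^2.$$

Add these and absorb $\eta^2\|g\|_*^2$ into the left side. Finally, $\langle g,x_t-x_t^*\rangle\ge\ell_t+\lambda D_r(x_t^*,x_t)$ by equation 1. □

We measure the error of the tracker by

$$
V(u,z)=\begin{cases}D_r(u,z),&L_r\le\kappa/m,\\ \min_{v\in\mathcal X}\{D_r(v,z)+52\nu\|u-v\|^2\},&L_r>\kappa/m.\end{cases}
$$

In the first case, we say that $v=u$ attains $V(u,z)$.

The function $D_r(\cdot,z)$ is nonnegative and $L_r$-smooth on $\mathbb R^d$. Its gradient therefore has squared dual norm at most $2L_rD_r(\cdot,z)$, so $\sqrt{D_r(\cdot,z)}$ is $\sqrt{L_r/2}$-Lipschitz. In the second case, keeping $v$ fixed shows that $\sqrt{V(\cdot,z)}$ is $\sqrt{52\nu}$-Lipschitz. In both cases, $\sqrt{V(\cdot,z)}$ is $8\sqrt\nu$-Lipschitz.

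Let $V_t=V(x_t^*,z_{t+1})$ and $\varepsilon_t=(\mathbb EV_t)^{1/2}$. Note that $V_0=0$.

**Lemma 8** *We have $\sum_t\varepsilon_t\lesssim\sqrt k\,s\,C_T$ and $\sum_t\varepsilon_t^2\lesssim ks^2S_T$.*

*Proof.* First let $M\ge2$. Then $m/2\le N\le m$ and $J\ge M/(4m)$. Moreover, $\beta\ge1/(52\tau)$ and $\beta/(1-\beta)\le\lambda A_N$.

Consider a pass from $z$ to $z'$ on a cost with minimizer $u$, and let $v$ attain $V(u,z)$. Bound $V(u,z')$ using the comparator $v$ when $z'=\zeta_N$, and the comparator $u$ when $z'=q_i$. Lemma 1 gives

$$\mathbb EV(u,z')\le(1-\beta)\big[D_r(v,z)+(52\nu+N)\|u-v\|^2\big]\le(1-\beta/2)V(u,z).$$

For the last step, either $v=u$, or $\nu=\kappa/m$ and hence $N/(52\nu)\le\beta/2$.

With $y=M/(1000m\tau)$, the $J$ passes therefore give

$$\mathbb EV(x_t^*,z_{t+1})\le e^{-2y}\,\mathbb EV(x_t^*,z_t).$$

This also holds for $M=1$. In that case $z_t=x_t$, $V=D_r$ and $\tau=\kappa$, and Lemma 7 with $v=x_t^*$ gives the factor $1-1/(4\kappa)$.

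Minkowski's inequality now yields $\varepsilon_t\le e^{-y}(\varepsilon_{t-1}+8\sqrt\nu\,\delta_t)$. So $(\varepsilon_t)$ is dominated by the convolution of $(\delta_t)$ with a nonnegative sequence whose sum is

$$\frac{8\sqrt\nu}{e^y-1}\le\frac{8\sqrt\nu\,e^{-y/2}}y\lesssim\sqrt{\nu_c}\,\tau=\sqrt k\,s.$$

Here we used that $\tau=1$ whenever $M>m$. Young's convolution inequality gives both claims. □

The resets divide the rounds into epochs. An epoch consists of at most $\lceil s\rceil$ rounds $t_0+1,\dots,t_1$, and begins with $x_{t_0+1}=z_{t_0+1}$.

**Lemma 9** *For an epoch, let $\Lambda=\sum_{t=t_0+1}^{t_1}\delta_t$ and $B=\sqrt{V_{t_0}}+\sqrt k\Lambda$. The regret of the epoch is at most $8LB\min\{B,\sqrt kR\}$.*

*Proof.* Suppose first that $M\le\sqrt\kappa$ and $L_r\le\tau$. Then $V=D_r$ and $k=L_r$. Put $d_t=\sqrt{D_r(x_t^*,x_t)}$ and $d_t^+=\sqrt{D_r(x_t^*,x_t^+)}$. Lemma 7 with $v=x_t^*$ gives $d_t^+\le d_t$ and

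$$\ell_t\le8Ld_t(d_t-d_t^+).$$

By the Lipschitz bound, $d_{t_0+1}\le\sqrt{V_{t_0}}+\sqrt k\delta_{t_0+1}$, and $d_{t+1}\le d_t^++\sqrt k\delta_{t+1}$ within the epoch. Hence $d_t\le B$ and $\sum_t(d_t-d_t^+)\le B$. Since also $d_t\le\sqrt kR$, the claim follows.

In all other cases $\nu_c\ge\tau$, so $k=s\le\nu$ and the epoch has at most $2k$ rounds. Let $v$ attain $V_{t_0}$, and sum Lemma 7 with this fixed $v$:

$$\sum_t\ell_t\le4L\big[D_r(v,z_{t_0+1})+2k\|x_{t_0}^*-v\|^2+2k\Lambda^2\big]\le8LB^2.$$

Each $\ell_t$ is at most $LR^2/2$, so the sum is also at most $kLR^2$. The geometric mean of these two bounds is less than $8LB\sqrt kR$. □

### B.2 PROOF OF THE THEOREM

The tracker does not depend on $\phi$. Each $t_0\ge1$ is a reset time with probability $1/\lceil s\rceil$. By Lemma 8 and the bound $\Lambda^2\le2s\sum_{t=t_0+1}^{t_1}\delta_t^2$,

$$\mathbb E\sum_{\text{epochs}}B^2\le\frac2s\sum_t\varepsilon_t^2+4ksS_T\lesssim ksS_T,$$

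$$\mathbb E\sum_{\text{epochs}}B\le\frac1s\sum_t\varepsilon_t+\sqrt kC_T\lesssim\sqrt kC_T.$$

Summing Lemma 9 over the epochs completes the proof. □

## C PROOF OF THEOREM 3

Write $|\cdot|$ for the Euclidean norm. We take $r=\frac12|\cdot|^2$ and let $\mathcal X$ be a ball of the norm, centered at $x_0^*=0$. By rescaling, we may set $\lambda=1$ and $L=\kappa$, and choose $R$ freely.

It suffices to construct a random *episode* with these properties:

- It lasts at most $8s$ rounds, and its minimizers start from and return to $0$.
- Its path length is at most $R$, and its squared path length is at most $R^2/s$.
- Every deterministic learner has expected regret $\gtrsim\kappa kR^2$.

We then concatenate $K$ independent episodes and fill the remaining rounds with $\frac12|x|^2$. Conditioning on the learner's randomness and on earlier episodes proves the theorem.

Suppose $\kappa<1000$ or $\nu e^{-64(M/m-1)}<1$. Then $k$ and $s$ are at most $1000$. On the real line, use the cost $\frac\kappa2(x\pm R/(4\sqrt s))^2$ with a random sign, followed by $\frac\kappa2x^2$. This episode has the required properties, so we exclude these cases from now on.

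### C.1 THE GEOMETRY AND A KEY LEMMA

Set

$$\bar\kappa=\frac\kappa{1000},\quad\bar m=\min\{M,\sqrt{\bar\kappa}\},\quad\bar\tau=\Big\lfloor\frac{\bar\kappa}{\bar m^2}\Big\rfloor,\quad\bar\nu=\min\{L_r,\bar m\bar\tau\},$$

$$\gamma=e^{-1/\bar m},\quad W=8\bar m\bar\tau\gamma^{2M},\quad\bar s=\lceil s\rceil,\quad\bar k=\lceil k\rceil,\quad H=\bar s+\bar k.$$

Then $m/32\le\bar m\le m$, $\bar\tau\asymp\tau$ and $\bar\nu\asymp\nu$. Also, $\bar\tau\le\bar s$ and $H\le4s$.

Let $b$ be a large integer, chosen last. The coordinates of the space are the non-root vertices of $H$ complete $b$-ary trees of depth $M$, together with $\bar k$ further blocks of $b$ coordinates each. Define

$$\|h\|^2=\max\Big\{\frac{|h|^2}{\bar\nu},\ \|h\|_\infty^2,\ \frac14\max_{(i_1,\dots,i_M)}\sum_{j<M}(h_{i_j}-h_{i_{j+1}})^2\Big\},$$

where $(i_1,\dots,i_M)$ ranges over the branches of all the trees. Since $\|h\|^2\le|h|^2\le\bar\nu\|h\|^2$, this gives a geometry with constant $L_r$.

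Make the following choices uniformly and independently.

- In tree $t$, choose a branch. The *decoy* $v_t$ has entry $\gamma^j$ at its vertex of depth $j$, and is zero elsewhere.
- In block $l$, choose a coordinate. Its unit vector $e_l$ is a *payload*.

We have $|v_t|^2\le\bar m/2$. Along any branch, the entries of $v_t$ are nonincreasing and lie in $[0,1]$, so their squared differences sum to at most $1$.

One decoy conceals a vector of squared length $W$ for one round.

**Lemma 10** *Let $w$ vanish on tree $t$ and satisfy $|w|^2\le W$. For $1\le j\le M$, let $\xi_j(x)$ be the entry of $x$ at depth $j$ of the chosen branch. Let $\xi_{M+1}(x)=\gamma^{M+1}\langle x,w\rangle/W$ and $\theta=\gamma^M/(4\bar m)$. There is a function $\Phi$ such that:*

*(a) $\Phi-r$ is convex, and $\Phi$ is $\frac34\kappa$-smooth.*

*(b) $\nabla\Phi(v_t+w)=0$.*

*(c) For $1\le i\le M$, on the open set where $|\xi_j|<\theta/2$ for all $j\ge i$, $\Phi$ equals a function $\Phi^{(i)}$ determined by the first $i$ vertices of the branch alone.*

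*Proof.* Put $\xi_0=1$. For $0\le j\le M$, let $\Delta_j$ be the value of $\xi_j-\xi_{j+1}$ at $v_t+w$. Then $\Delta_j\ge\gamma^j(1-\gamma)$, with equality for $j<M$. In particular, $\Delta_j-\theta\ge\gamma^j/(4\bar m)$. Define

$$\pi_j=W\gamma^{-M-1}+\sum_{i=j+1}^M\gamma^i,\qquad\mu_j=\frac{\pi_j}{\Delta_j-\theta},$$

$$\Phi(x)=\tfrac12|x|^2+\tfrac12\sum_{j=0}^M\mu_j\big(\xi_j(x)-\xi_{j+1}(x)-\theta\big)_+^2.$$

At $v_t+w$, the partial derivative at depth $j$ of the branch is $\gamma^j+\pi_j-\pi_{j-1}=0$. The rest of the gradient is $w-\pi_M\gamma^{M+1}w/W=0$. This proves (b).

For (c), let $\Phi^{(i)}$ retain only the summands with $j<i$. The others vanish on the stated set.

For (a), convexity is clear. We have $\pi_j\le(8e+1)\bar m\bar\tau\gamma^j$, so $\mu_j\le92\bar m^2\bar\tau\le92\bar\kappa$. For any direction $h$,

$$\xi_{M+1}(h)^2\le\gamma^{2M}|h|^2/W\le\|h\|^2/8.$$

By the definition of the norm, it follows that

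$$\xi_1(h)^2+\sum_{j=1}^M\big(\xi_j(h)-\xi_{j+1}(h)\big)^2\le8\|h\|^2.$$

The smoothness of $\Phi$ is therefore at most $\bar\nu+736\bar\kappa\le\frac34\kappa$. □

### C.2 PROOF OF THE THEOREM

**The minimizers.** Let $\delta^2=m/(\nu\tau)$. Since $\nu\le m\tau$, we have $\delta\ge1/\tau$. Moreover,

$$ks^2\delta^2=m\tau e^{-64(M/m-1)}\lesssim W.$$

We can thus fix $\sigma\asymp s\delta$ with $\bar k\sigma^2\le W/2$. For $1\le t\le H$, define

$$x_t^*=x_{t-1}^*+\frac1{\bar\tau}\sum_{i=t}^{\min\{H,\,t+\bar\tau-1\}}v_i+\mathbf 1\{t\le\bar s\}\frac\sigma{\bar s}\sum_{l=1}^{\bar k}e_l.\tag{4}$$

The squared norms of the two increments are at most

$$\frac1{\bar\tau^2}\max\Big\{1,\frac{\bar\tau\bar m}{\bar\nu}\Big\}\quad\text{and}\quad\frac{\sigma^2}{\bar s^2}\max\Big\{1,\frac{\bar k}{\bar\nu}\Big\}.\tag{5}$$

Both are $O(\delta^2)$, so every step has norm at most $c_1\delta$ for an absolute constant $c_1$.

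In the next $H$ rounds, the minimizers retrace their steps to $0$, with costs $\frac12|x-x_t^*|^2$. Choose $R=16c_1s\delta$. Then all minimizers are interior, and both path length requirements hold.

**The costs.** For $t\le H$, the coefficient of $v_t$ in $x_t^*$ is $\alpha_t=\min\{1,t/\bar\tau\}$. Write

$$x_t^*=o_t+\alpha_t(v_t+w_t),$$

where $o_t$ collects the contributions of the decoys $i<t$ and the payloads $l\le t-\bar s$.

The vector $w_t$ contains at most $\bar\tau-1$ decoys, each with coefficient at most $1$. If it contains any, then $\bar\tau\ge2$, so $\bar m=M$ and $W\ge\bar m\bar\tau$. The decoys thus contribute at most $W/2$ to $|w_t|^2$. The payloads in $w_t$ have coefficients at most $\sigma$, because $\bar s\ge\bar\tau$. Hence $|w_t|^2\le W$.

Let $\Phi_t$ be given by Lemma 10 for $w_t$, and set

$$f_t(x)=\alpha_t^2\,\Phi_t\Big(\frac{x-o_t}{\alpha_t}\Big)+\mathbf 1\{t>\bar s\}\,\frac\kappa8\big(\langle x,e_{t-\bar s}\rangle-\sigma\big)^2.$$

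This cost is admissible, and $x_t^*$ minimizes each of its two terms.

**The regret.** Fix a deterministic learner, extended arbitrarily to inconsistent histories. Consider an *ideal run*, in which query $i$ of round $t$ is answered with $\Phi_t^{(i)}$ in place of $\Phi_t$. In that run, the query is determined by:

- the branches of the trees before $t$;
- the first $i-1$ vertices of the branch in tree $t$;
- the payloads $l\le t-\bar s$.

Given these, every other chosen coordinate is uniform over at least $b$ positions. The entry of the query at such a coordinate therefore has second moment at most $\bar\nu R^2/b$. The same bound holds for $\langle x_t,e_{t-\bar s}\rangle$ when $t>\bar s$, since $x_t$ is submitted before that payload is used.

For a query $x$ and $j\ge i$, the number $\xi_j((x-o_t)/\alpha_t)$ is a linear combination of such entries. Neither the coefficients nor the number of terms depends on $b$. By Chebyshev's inequality and a union bound, for large $b$ the following both hold with probability at least $1/2$:

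1. Every query, after shifting by $o_t$ and scaling by $1/\alpha_t$, lies in the corresponding set of Lemma 10(c).
2. $|\langle x_t,e_{t-\bar s}\rangle|\le\sigma/2$ for all $\bar s<t\le H$.

On this event, induction over the queries shows that the actual and ideal runs coincide. Each round $\bar s<t\le H$ then has regret at least $\kappa\sigma^2/32$. Regret is nonnegative in every round, so its expectation is at least $\kappa\bar k\sigma^2/64\gtrsim\kappa kR^2$. □

## D PROOF OF THEOREM 4

We reuse App. C.2 with a different placement of the coordinates and a different $\Phi$. Compute $m,\tau,\nu,k,s$ from $\kappa'$, and set

$$\bar m=m=M,\qquad\bar\tau=\lfloor\tau\rfloor,\qquad\bar\nu=\min\{n,M\bar\tau\},\qquad W=2M\bar\tau.$$

**The coordinates.** A payload is now one matrix unit, and a decoy is the sum of an ordered list of $M$ matrix units. Assign the $HM$ decoy units, in order, cyclically to the first $\bar\nu$ rows. Do the same for the payloads. Each unit picks its column uniformly from its own private set of $b$ columns.

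A combination of these units has rows with disjoint supports, so its spectral norm is its largest row norm. The bounds in equation 5 therefore hold up to a factor $2$. Also, $ks^2\delta^2=M\tau\le W$, and $\bar\tau$ decoys have total squared length $W/2$. Thus $|w_t|^2\le W$ as before.

It remains to prove Lemma 10 for $w$ supported on the first $\bar\nu$ rows, away from the current decoy. Let $\xi_1,\dots,\xi_M$ be the entries at the units of that decoy, and let $\xi_{M+1}(x)=\langle x,w\rangle/W$. Since $|\langle h,w\rangle|\le\sqrt{\bar\nu W}\|h\|$, we have $|\xi_j(h)|\le\|h\|$ for all $j$.

**A smoothed maximum.** Let $p=\max\{2,\log_2(M+1)\}$ and $Q=8(M+1)$. On $\mathbb R^{M+1}$, define

$$G(y)=\min_{y'}\Big\{\max_jy'_j+\frac Q2\|y-y'\|_p^2\Big\}=\min_{a\in\mathbb R}\Big\{a+\frac Q2\|(y-a)_+\|_p^2\Big\}.$$

It has three properties.

1. $G$ is convex and $4Qp$-smooth in $\|\cdot\|_\infty$. Indeed, $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\|\cdot\|_p$ (Ball et al., 1994), infimal convolution with a convex function preserves smoothness, and $\|\cdot\|_p\le2\|\cdot\|_\infty$.

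2. Coordinates below $\max_jy_j-1/Q$ can be deleted without changing $G$. For $a<\max_jy_j$, the function $\|(y-a)_+\|_p$ is at least $\max_jy_j-a$ and has derivative at most $-1$. So the minimum is attained at some $a\ge\max_jy_j-1/Q$, both before and after the deletion.

3. Every probability vector $\pi$ equals $\nabla G(\bar y)$ for some $\bar y$ with $\|\bar y\|_\infty\le1/Q$. Take $\bar y$ to be the point where $\frac Q2\|\cdot\|_p^2$ has gradient $\pi$. Then $\|\bar y\|_p\le1/Q$, and $y'=0$ is optimal because $\pi$ is a subgradient of the maximum at $0$.

**The function $\Phi$.** Let $\omega_j=2-j/(M+1)$. Define a probability vector $\pi$ and a scalar $P$ by $P\pi_j=1/\omega_j$ for $j\le M$ and $P\pi_{M+1}=W$. Then $P\le3M\bar\tau$. With $\bar y$ from property 3, set

$$\Phi(x)=\tfrac12|x|^2+P\,G(y(x)),\qquad y_j(x)=\bar y_j+\omega_j\,\xi_j(v_t+w-x).$$

At $v_t+w$, the second term has gradient $-v_t-w$, which gives (b).

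The smoothness of $\Phi$ is at most $n+16PQp=n+O(\kappa'\log\kappa)$. This is at most $\frac34\kappa$ for small $c_0$, which gives (a).

For (c), take $\theta=2/Q$, and suppose $|\xi_j(x)|<1/Q$ for all $j\ge i$. Then $y_i>\omega_i-3/Q$, while $y_j<\omega_j+3/Q\le\omega_i-5/Q$ for $j>i$. By property 2, the coordinates $j>i$ can be deleted. What remains depends only on the first $i$ units of the decoy.

The rest of App. C.2 applies unchanged, with the second moment bound $nR^2/b$. □
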